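\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\PD}{{\rm PD}}
\newcommand{\calM}{\mathcal M}
\newcommand{\calP}{\mathcal P}
\newcommand{\calG}{\mathcal G}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\vv}[1]{{\boldsymbol #1}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Coro}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Example}[Thm]{Example}
\numberwithin{equation}{section}

\title[Obstructions for exchangeable hitting partitions]{Obstructions to generating exchangeable random partitions from max-infinitely-divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\sloppy

\begin{abstract}
A max-infinitely-divisible (max-i.d.) distribution with continuous marginals induces a random partition of its coordinates, the hitting partition. Stoev and Wang obtained in this way the exchangeable partitions sampled from the jumps of a subordinator. We study how far the mechanism goes when the dependence structure is arbitrary and may change with the dimension. We give a paintbox representation of all the exchangeable partitions of $\N$ that can be obtained, and derive sharp obstructions. A partition with non-random frequencies is obtained if and only if the frequencies are geometric. The possible laws of the total number of blocks are exactly those of one plus a mixed Poisson variable, possibly infinite. In particular, for $\alpha<0$ and $m\ge2$, the total variation distance from the Poisson--Dirichlet partition $\PD(\alpha,-m\alpha)$ of $n$ points to the nearest hitting partition tends to a limit of at least $1-1/e$, with equality for $m=2$. For mixtures of these partitions over $m$, we determine the possible numbers of blocks to within one block.
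\end{abstract}

\maketitle

\section{Introduction}

A max-infinitely-divisible (max-i.d.) random vector is the coordinatewise maximum of the points of a Poisson process, and its {\em hitting scenario} records which coordinates owe their maximum to the same point. Hitting scenarios were introduced for conditional distributions and simulation \cite{WS,DE}. They also underlie concurrence probabilities \cite{DRS} and, more recently, the posterior laws of infinitely divisible priors \cite{B}. Stoev and Wang \cite{SW} proposed to view them as a source of exchangeable random partitions. This paper is about the limits of that source.

We first fix the terminology. Let $\{\vv\Psi_\ell\}_{\ell\in\N}$ be a Poisson process on $\R_+^n\setminus\{\vv0\}$ with intensity $\mu$. Assume that each marginal tail $x\mapsto\mu(\psi_k>x)$ is finite and continuous on $(0,\infty)$ and tends to infinity as $x\downarrow0$. Up to increasing transformations of the coordinates, the vectors
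\begin{equation}\label{eq:maxid}
(\zeta_1,\dots,\zeta_n)=\Big(\bigvee_{\ell}\Psi_{\ell,1},\dots,\bigvee_{\ell}\Psi_{\ell,n}\Big)
\end{equation}
are all the max-i.d.\ vectors with continuous marginals \cite[Chapter 5]{R}. Continuity is assumed throughout. It ensures that the $k$-th maximum is attained at an almost surely unique index $\ell^*(k)$. The {\em hitting partition} of $[n]=\{1,\dots,n\}$ puts $i$ and $j$ in the same block when $\ell^*(i)=\ell^*(j)$.

Stoev and Wang considered the sub-Fr\'echet case $\Psi_{\ell,k}=J_\ell Y_{\ell,k}$, where the $J_\ell$ are the jumps of a subordinator and the $Y_{\ell,k}$ are independent Fr\'echet variables. They showed that the hitting partition is then generated by sampling from the normalized jumps, which yields the Poisson--Dirichlet partitions $\PD(\alpha,0)$ and $\PD(0,\theta)$. They noted that this class does not exhaust the exchangeable partitions, and that dependent or non-Fr\'echet marks would produce others \cite[Remark 2.6]{SW}. Since then, Br\"uck, Mai and Scherer \cite{BMS} have described all exchangeable max-i.d.\ sequences. They did not study the resulting partitions, and we know of no earlier result showing that some exchangeable partition of $\N$ is out of reach of every max-i.d.\ law.

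We pose the question with no symmetry or consistency assumption on the max-i.d.\ laws. Let $\Pi$ be an exchangeable random partition of $\N$, and let $\Pi_n$ be its restriction to $[n]$. We call $\Pi$ {\em attainable} if, for every $n$, $\Pi_n$ has the law of the hitting partition of some vector \eqref{eq:maxid}. To measure failure, set
\[
d_n(\Pi):=\inf \dtv(\Pi_n,\Pi'),\qquad d(\Pi):=\lim_{n\to\infty}d_n(\Pi).
\]
Here the infimum is over all hitting partitions $\Pi'$ of $[n]$, and $\dtv\in[0,1]$ is the total variation distance between the laws. A restriction of a hitting partition is again a hitting partition, so $d_n(\Pi)$ is non-decreasing in $n$.

Two standard families serve as test cases. The first is obtained by coloring the integers independently with fixed probabilities $p_1\ge p_2\ge\cdots$, where $\sum_jp_j\le1$ and uncolored integers are singletons. By Kingman's theorem, every exchangeable partition of $\N$ is a mixture of these \cite[Theorem 2.2]{P}. The second consists of the partitions $\PD(\alpha,-m\alpha)$ with $\alpha<0$, in which the probabilities of $m$ colors have the Dirichlet$(|\alpha|,\dots,|\alpha|)$ law. For $m\ge 2$ write
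\[
\pi_m:=e^{-(m-1)}\frac{(m-1)^{m-1}}{(m-1)!}\le\frac1e .
\]

\begin{Prop}\label{prop:intro}
\begin{enumerate}[(i)]
\item The partition $\Pi$ with non-random frequencies $(p_j)_{j\in\N}$ is attainable if $p_j=cq^{j-1}$ for some $c,q\ge0$ and all $j$. In all other cases $d(\Pi)>0$.
\item If $\Pi$ comes from $m\ge2$ equally likely colors, then $d(\Pi)=1-\pi_m$.
\item If $\Pi$ is $\PD(\alpha,-m\alpha)$ with $\alpha<0$ and $m\ge2$, then $d(\Pi)\ge1-\pi_m$, with equality when $m=2$.
\end{enumerate}
\end{Prop}

For instance, the best max-i.d.\ imitation of the partition of $n$ fair coin tosses into heads and tails has an error tending to $1-1/e$.

The proposition is a consequence of more general results. Theorem \ref{thm:rep} identifies the attainable partitions as those sampled from the winning probabilities in a race among a Poisson family of competitors. It also shows that $d(\Pi)$ is the distance to this class. The sub-Fr\'echet model is the race with exponential running times. The proof combines Ramsey's theorem with the decomposition of exchangeable exponent measures from \cite{BMS}.

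Our main results are the obstructions that follow, and they have a common cause: a Poisson process cannot control how many points of a given kind it has. Theorem \ref{thm:geom} shows that the law of the frequencies always has a geometric sequence in its support. Theorem \ref{thm:K} shows that the total number of blocks is one plus a mixed Poisson variable, and that every such law occurs. Theorem \ref{thm:gibbs} treats Gibbs partitions of negative index with finitely many blocks, and determines the possible numbers of blocks to within one. It rules out, for example, Gnedin's power-law model \cite{G}.

{\em Here is the plan of the paper.} Section \ref{sec:rep} contains the representation. Section \ref{sec:freq} deals with frequencies, Section \ref{sec:K} with the number of blocks, and Section \ref{sec:gibbs} with Gibbs partitions.

\section{Exchangeable hitting partitions of general max-i.d.~distributions}\label{sec:rep}

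It is convenient to turn maxima into minima. Replace $\Psi_{\ell,k}$ by the {\em time} $T_{\ell,k}:=\mu(\psi_k>\Psi_{\ell,k})$. This gives a Poisson process on $E_n:=[0,\infty]^n\setminus\{(\infty,\dots,\infty)\}$ whose intensity belongs to
\[
\calM_n:=\{\mu \text{ on } E_n:\ \mu(t_k\le t)=t\text{ for all }t\in[0,\infty),\ k\in[n]\},
\]
and $\ell^*(k)$ is the unique minimizer of $T_{\ell,k}$. Every element of $\calM_n$ arises in this way, as one sees by taking $\Psi_{\ell,k}=1/T_{\ell,k}$. We may therefore speak of the hitting partition of $\mu\in\calM_n$.

The {\em paintbox partition} with random weights $(P_\ell)_{\ell\ge0}$ summing to one is defined as follows. Given the weights, each integer independently draws the label $\ell$ with probability $P_\ell$. Integers with the same non-zero label form a block, and those with label $0$ are singletons. The ranked frequencies of this partition are the $P_\ell$, $\ell\ge1$, in decreasing order.

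Let $\calP$ be the compact space of probability measures on $[0,\infty]$. For $G\in\calP$ write $G(t):=G([0,t])$.

\begin{Def}
Let $b:[0,\infty)\to[0,\infty)$ be continuous and non-decreasing, and let $\rho$ be a measure on $\calP\setminus\{\delta_\infty\}$. The pair $(b,\rho)$ is {\em admissible} if
\[
h(t):=b(t)+\int G(t)\rho(dG),\qquad t\in[0,\infty),
\]
is finite, continuous and unbounded, with $h(0)=0$. Given a Poisson process $\eta=\{G_\ell\}_{\ell\ge1}$ with intensity $\rho$, possibly finite, put
\begin{equation}\label{eq:P}
P_\ell:=\int_{[0,\infty)}e^{-b(t)}\prod_{\ell'\ne\ell}\big(1-G_{\ell'}(t)\big)\,G_\ell(dt),\qquad P_0:=1-\sum_{\ell\ge1}P_\ell .
\end{equation}
We denote by $\Pi^{b,\rho}$ the paintbox partition with these weights.
\end{Def}

Note that $\rho(G(t)\ge\gamma)\le h(t)/\gamma$, so $\rho$ is $\sigma$-finite. The weight $P_\ell$ is the conditional probability, given $\eta$, that competitor $\ell$ has the smallest time in a race with independent times. Competitor $\ell\ge1$ has a time with law $G_\ell$, and competitor $0$ has a time with survival function $e^{-b}$.

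\begin{Thm}\label{thm:rep}
For every exchangeable random partition $\Pi$ of $\N$,
\[
d(\Pi)=\min\big\{\dtv(\Pi,\Pi^{b,\rho}):(b,\rho)\text{ admissible}\big\}.
\]
Moreover, the following are equivalent: $\Pi$ is attainable; $d(\Pi)=0$; $\Pi$ has the law of $\Pi^{b,\rho}$ for some admissible pair.
\end{Thm}

\begin{proof}
{\em Step 1: $\Pi^{b,\rho}$ is attainable.} Given $\eta$, let the $T_{\ell,k}$, $k\in[n]$, be independent with laws $G_\ell$, and keep the vectors $(T_{\ell,1},\dots,T_{\ell,n})$ that lie in $E_n$. For each $k$, add an independent Poisson process of {\em axis points}, whose $k$-th coordinates have intensity $db$ and whose other coordinates are infinite. By the marking theorem, the result is a Poisson process on $E_n$. Its intensity $\mu_n^{b,\rho}$ satisfies $\mu_n^{b,\rho}(t_k\le t)=h(t)$. Hence every coordinate has a unique minimum, and applying $h$ to the coordinates gives an element of $\calM_n$ with the same hitting partition. Given $\eta$, the coordinates are independent. Each is won by $\ell$ with probability $P_\ell$ and by an axis point with probability $P_0$. An axis point wins at most one coordinate, so the hitting partition has the law of $\Pi^{b,\rho}_n$. In particular, $d(\Pi)\le\dtv(\Pi,\Pi^{b,\rho})$.

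{\em Step 2: compactness.} Every compact subset of $E_n$ lies in a set $\{\min_kt_k\le T\}$, which has mass at most $nT$ under any $\mu\in\calM_n$. If $f\in C_c([0,\infty))$ and $f(\infty):=0$, then $f(t_k)$ belongs to $C_c(E_n)$, so the marginal conditions pass to vague limits. Thus $\calM_n$ is compact and metrizable in the vague topology.

The law of the hitting partition is a continuous function on $\calM_n$. Indeed, vague convergence of intensities implies weak convergence of the Poisson processes. Also, the partition is constant near any configuration in which every coordinate has a finite minimum attained by exactly one point.

For $\mu\in\calM_N$ and $I=\{i_1<\dots<i_n\}\subset[N]$, let $\mu_I\in\calM_n$ be the image of $\mu$ under $\vv t\mapsto(t_{i_1},\dots,t_{i_n})$, restricted to $E_n$. The map $\mu\mapsto\mu_I$ is continuous, and it corresponds to restricting the hitting partition to $I$.

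{\em Step 3: reduction to symmetric measures.} For each $N$, choose $\mu^N\in\calM_N$ attaining $d_N(\Pi)$. Since $\Pi$ is exchangeable, the hitting partition of every $\mu^N_I$ is within distance $d(\Pi)$ of $\Pi_{|I|}$.

Fix $r$, and split each of $\calM_1,\dots,\calM_r$ into finitely many cells of diameter at most $1/r$. Color each non-empty $I\subset[N]$ with $|I|\le r$ by the cell containing $\mu^N_I$. By Ramsey's theorem \cite{Ra}, for $N$ large enough there is a set $I_r\subset[N]$ of size $r$ in which subsets of equal size have equal color. Put $\nu^r:=\mu^N_{I_r}$. Along a subsequence, $\nu^r_{[n]}$ converges for every $n$ to some $\mu_n\in\calM_n$. By Step 2, the hitting partition of $\mu_n$ is within distance $d(\Pi)$ of $\Pi_n$, and
\begin{equation}\label{eq:spread}
(\mu_n)_I=\mu_{|I|}\qquad\text{for all non-empty }I\subset[n].
\end{equation}
The vector of minima under $\mu_n$ has survival function $\exp(-\mu_n(\bigcup_k\{t_k\le s_k\}))$, which determines $\mu_n$. By \eqref{eq:spread}, these vectors are the marginals of an infinite random sequence that has the same law as each of its subsequences. Ryll-Nardzewski's theorem \cite[Theorem 1.1]{K} says that such a sequence is exchangeable. Hence each $\mu_n$ is invariant under permutations of the coordinates.

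{\em Step 4: $\mu_n=\mu_n^{b,\rho}$ for an admissible pair.} This decomposition is due to \cite{BMS}. We include a short proof for our normalization. Let $\rho_N$ be the image of $\mu_N$ under $\vv t\mapsto N^{-1}\sum_k\delta_{t_k}$. The function $w(G):=\int e^{-t}G(dt)$ is continuous on $\calP$ and vanishes only at $\delta_\infty$, and $w\rho_N$ is a probability measure. Let $Q$ be a subsequential weak limit of $w\rho_N$, and set $\rho:=w^{-1}Q$ on $\calP\setminus\{\delta_\infty\}$.

Take non-negative $f_1,\dots,f_n\in C_c([0,\infty))$ and put $F(G):=\prod_k\int f_k\,dG$. Then
\[
\int F\,d\rho_N=\frac1{N^n}\sum_{i_1,\dots,i_n\in[N]}\int\prod_{k=1}^nf_k(t_{i_k})\,d\mu_N\longrightarrow\int\prod_{k=1}^nf_k(t_k)\,d\mu_n,
\]
because the terms with distinct indices equal the limit and the other $O(N^{n-1})$ terms are uniformly bounded. We have $F\le Cw^n$ for a constant $C$. So $F/w$, extended by zero at $\delta_\infty$, is continuous if $n\ge2$ and lower semicontinuous if $n=1$. It follows that
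\[
\int F\,d\rho=\int\prod_{k=1}^nf_k(t_k)\,d\mu_n\quad(n\ge2),\qquad\int F\,d\rho\le\int_0^\infty f_1(t)\,dt\quad(n=1).
\]
By the second relation, $b(t):=t-\int G(t)\rho(dG)$ is continuous and non-decreasing with $b(0)=0$. Thus $(b,\rho)$ is admissible, with $h(t)=t$. Together with the first relation, this shows that $\mu_n$ and $\mu_n^{b,\rho}$ agree on all sets $\bigcap_{k\in I}\{t_k\le s_k\}$ with $I\ne\emptyset$ and $s_k<\infty$. By inclusion--exclusion they give the same survival function, so they are equal.

Finally, $\dtv(\Pi,\Pi^{b,\rho})=\sup_n\dtv(\Pi_n,\Pi_n^{b,\rho})\le d(\Pi)$. With Step 1, this proves all the assertions.
\end{proof}

\begin{Rem}
Step 3 follows the way spreading models are extracted in Banach space theory \cite{BS}. It gives no useful rate for the convergence of $d_n(\Pi)$ to $d(\Pi)$.
\end{Rem}

\begin{Example}\label{ex:known}
Two known constructions are special cases, both with $b=0$.
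\begin{enumerate}[(i)]
\item If $G_\ell$ is exponential with rate $J_\ell$, then $P_\ell=J_\ell/\sum_{\ell'}J_{\ell'}$. This is \cite[Theorem 2.3]{SW}.
\item Let $G_\ell=y_\ell\delta_{s_\ell}+(1-y_\ell)\delta_\infty$, where the pairs $(s_\ell,y_\ell)$ have intensity $ds\,\nu(dy)$ on $(0,\infty)\times(0,1]$ and $0<\int y\,\nu(dy)<\infty$. This is the exchangeable Marshall--Olkin model of \cite{MS}. Its weights $y_\ell\prod_{s_{\ell'}<s_\ell}(1-y_{\ell'})$ define the regenerative partitions of Gnedin and Pitman, who showed that $\nu([y,1])=y^{-\alpha}(1-y)^\theta$ gives $\PD(\alpha,\theta)$ for $0\le\alpha<1$ and $\theta\ge0$ \cite[Section 8]{GP1}.
\end{enumerate}
\end{Example}

\section{Frequencies of exchangeable hitting partitions}\label{sec:freq}

Ranked frequencies take values in the set of sequences $p_1\ge p_2\ge\dots\ge0$ with sum at most one. Since $p_j\le1/j$, the supremum norm induces the product topology on this set, which is compact. The geometric sequences form the compact subset
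\[
\calG:=\big\{\big(\kappa y(1-y)^{j-1}\big)_{j\in\N}:\ \kappa,y\in[0,1]\big\}.
\]
We use $0^0=1$, so $\calG$ contains the sequences $(\kappa,0,0,\dots)$.

We shall use the Mecke formula \cite[Theorem 4.4]{LP}. For measurable $f\ge0$, it reads
\begin{equation}\label{eq:mecke}
\E\sum_{\ell_1,\dots,\ell_k\text{ distinct}}f(G_{\ell_1},\dots,G_{\ell_k},\eta)=\int\E f\Big(G_1',\dots,G_k',\eta+\sum_{j=1}^k\delta_{G_j'}\Big)\prod_{j=1}^k\rho(dG_j').
\end{equation}
In particular, suppose that $0<\rho(A)<\infty$, and add to $\eta$ an independent sample of $k$ points from $\rho(\cdot\cap A)/\rho(A)$. Then the law of the enlarged process is absolutely continuous with respect to that of $\eta$. We call this operation {\em inserting $k$ points from $A$}.

The endpoints of the support of $G\ne\delta_\infty$ are denoted by
\[
u(G):=\inf\{t:G(t)>0\}<\infty,\qquad v(G):=\inf\{t:G(t)=1\}\le\infty .
\]

\begin{Thm}\label{thm:geom}
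If $\Pi$ is attainable, then the support of the law of its ranked frequencies intersects $\calG$. A partition with non-random ranked frequencies $\vv p$ is attainable if and only if $\vv p\in\calG$.
\end{Thm}

\begin{proof}
By Theorem \ref{thm:rep} we may take $\Pi=\Pi^{b,\rho}$. Let $S$ be the support in question. If $\rho=0$, then $S$ consists of the zero sequence, so assume $\rho\ne0$. The idea is to insert many similar competitors at the very beginning of the race.

Let $t_0$ be the largest zero of the continuous function $t\mapsto\int G(t)\rho(dG)$, and put $\kappa:=e^{-b(t_0)}$. Almost surely $G_\ell(t_0)=0$ for all $\ell$, and hence $\sum_{\ell\ge1}P_\ell\le\kappa$. Fix $\epsilon\in(0,1)$ and choose $t>t_0$ with $h(t)-h(t_0)\le\epsilon/2$. By Markov's inequality, the event
\[
\Omega_0:=\Big\{\sum_\ell G_\ell(t)\le\epsilon\Big\}
\]
has probability at least $1/2$. Since $t>t_0$, we have $\rho(u<t)>0$, so at least one of the following two cases occurs.

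{\em Case 1: $\rho\big(u(G)<t,\ G(u(G))=0\big)>0$.} For each such $G$, right continuity gives a rational $s<t$ with $0<G(s)\le\epsilon$. So there are $s<t$ and $\gamma>0$ such that
\[
A:=\{G:\gamma\le G(s)\le\epsilon\}
\]
has positive, finite measure. Insert $k$ points from $A$, where $(1-\gamma)^k\le\epsilon$. A competitor can win only if its own time is at most $s$, or if all $k$ new times exceed $s$. On $\Omega_0$, every old or new point therefore has weight at most $2\epsilon$. The ranked weights are then within $2\epsilon$ of the zero sequence.

{\em Case 2: $\rho\big(u(G)<t,\ G(u(G))>0\big)>0$.} By right continuity again, there are rationals $s<t$ and $y\in(0,1]$ such that
\[
A:=\{G:u(G)<s,\ (1-\epsilon)y\le G(u(G))\le G(s)\le y\}
\]
has positive, finite measure. Insert $k$ points from $A$, where $(1-y)^k\le\epsilon$. Since $h$ is continuous, $\rho(G(\{x\})>0)=0$ for each $x<\infty$. The new points thus have distinct left endpoints almost surely, and we number them in increasing order of these.

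The $j$-th new competitor wins if its time equals its left endpoint, the first $j-1$ new times exceed $s$, and the times of competitor $0$ and of all old competitors exceed $t$. On $\Omega_0$, its weight is therefore at least
\[
(1-\epsilon)y\cdot(1-y)^{j-1}\cdot e^{-b(t)}\cdot(1-\epsilon)\ge(1-\epsilon)^3g_j,\qquad g_j:=\kappa y(1-y)^{j-1}.
\]
The non-increasing sequence $\big((1-\epsilon)^3g_j\mathbf 1_{\{j\le k\}}\big)_j$ has sum at least $(1-\epsilon)^4\kappa\ge\kappa-4\epsilon$. Both the ranked weights and $(g_j)_j$ dominate it term by term, and both have sum at most $\kappa$. Hence they are within $4\epsilon$ of each other.

In either case, the ranked weights after insertion lie in $S$ almost surely, by absolute continuity. So the distance between $S$ and $\calG$ is at most $4\epsilon$. Both sets are compact and $\epsilon$ is arbitrary, so they intersect.

It remains to attain each element of $\calG$. The zero sequence comes from $b(t)=t$ and $\rho=0$. For $\kappa,y\in(0,1]$, take $b(t)=(t\wedge1)\log(1/\kappa)$, and let $\rho$ be the image of Lebesgue measure on $(1,\infty)$ under $s\mapsto y\delta_s+(1-y)\delta_\infty$. The $j$-th point then has weight $\kappa y(1-y)^{j-1}$. (For $\kappa=1$, this is the geometric sampling scheme of \cite{GP1}.)
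\end{proof}

Together with Theorem \ref{thm:rep}, this proves Proposition \ref{prop:intro} (i).

\section{Numbers of blocks of exchangeable hitting partitions}\label{sec:K}

Let $K\in\N\cup\{\infty\}$ denote the total number of blocks of a partition of $\N$. For $\Pi^{b,\rho}$, it is infinite if $P_0>0$, and otherwise it equals the number of positive weights. We begin by reading off from \eqref{eq:P} which weights are positive.

Almost surely $\sum_\ell G_\ell(t)<\infty$ for all $t<\infty$. So only finitely many $v(G_\ell)$ lie in any bounded interval, and the product in \eqref{eq:P} vanishes only if one of its factors does. Consequently,
\begin{equation}\label{eq:pos}
P_\ell>0\quad\Longleftrightarrow\quad u(G_\ell)<v(G_{\ell'})\ \text{ for all }\ell'\ne\ell .
\end{equation}
In the same way, $P_0=\int e^{-b(t)}\prod_\ell(1-G_\ell(t))\,db(t)$ satisfies
\begin{equation}\label{eq:dust}
P_0>0\quad\Longleftrightarrow\quad b(\tau)>0,\qquad\text{where }\tau:=\inf_\ell v(G_\ell)
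\end{equation}
and $b(\infty):=\lim_{t\to\infty}b(t)$. We call the measures $\delta_t$, $t<\infty$, {\em degenerate}. Continuity of $h$ gives $\rho(\{\delta_t\})=0$ for each $t$. So by \eqref{eq:mecke} with $k=2$, almost surely
\begin{equation}\label{eq:noties}
G_\ell=\delta_t\quad\Longrightarrow\quad t\notin\{u(G_{\ell'}),v(G_{\ell'})\}\ \text{ for all }\ell'\ne\ell .
\end{equation}

A variable is {\em mixed Poisson} if, given some $\Lambda$ with values in $[0,\infty]$, it is Poisson with mean $\Lambda$. It is understood to be infinite when $\Lambda=\infty$.

\begin{Thm}\label{thm:K}
A random variable $K$ with values in $\N\cup\{\infty\}$ is distributed as the number of blocks of some attainable partition if and only if $K-1$ has a mixed Poisson law.
\end{Thm}

\begin{proof}
Consider $\Pi^{b,\rho}$. On the event $\{\tau=\infty\}$, every point has positive weight by \eqref{eq:pos}. Since $h$ is unbounded, either $\rho$ is infinite or $b(\infty)=\infty$. In both cases $K=\infty$ on this event, and there we set $\Lambda:=\infty$.

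To treat $\{\tau<\infty\}$, attach independent uniform marks $\xi_\ell$ to the points. Let $\tilde\rho$ be the intensity of the marked points $x=(G,\xi)$, and write $x\prec x'$ for the lexicographic order of the pairs $(v(G),\xi)$. On $\{\tau<\infty\}$ there is almost surely a unique minimal point $X$, and its right endpoint is $\tau$. By the Mecke formula with $k=1$, given $X$ the other points form a Poisson process with intensity $\tilde\rho$ restricted to $\{x:X\prec x\}$.

By \eqref{eq:pos}, the point $X$ has zero weight only if it is degenerate and another point also has right endpoint $\tau$. This is excluded by \eqref{eq:noties}. Any other point has positive weight exactly when its left endpoint is less than $\tau$. In view of \eqref{eq:dust}, given $X$ the variable $K-1$ is Poisson with mean
\[
\Lambda:=\begin{cases}\tilde\rho\big((G,\xi):X\prec(G,\xi),\ u(G)<\tau\big)&\text{if }b(\tau)=0,\\ \infty&\text{if }b(\tau)>0.\end{cases}
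\]

Conversely, any law on $[0,\infty]$ is the image of the standard exponential law under a non-decreasing function $\lambda:(0,\infty)\to[0,\infty]$. For $s>0$ put $c(s):=\inf\{t>0:\lambda(t)>s\}$. When $c(s)<\infty$, define $G^s\in\calP$ by
\[
G^s(t):=e^{-s}\big(1-e^{-(t-c(s))_+}\big),\qquad t<\infty,
\]
so that $u(G^s)=c(s)$ and $v(G^s)=\infty$. Let $b=0$. Let $\rho$ be the sum of the images of Lebesgue measure under $t\mapsto\delta_t$ on $(0,\infty)$ and under $s\mapsto G^s$ on $\{c<\infty\}$. Then $h$ is continuous, $h(0)=0$ and $t\le h(t)\le t+1$, so the pair is admissible. Now $\tau$ is standard exponential, and
\[
\Lambda={\rm Leb}\{s:c(s)<\tau\}=\lambda(\tau-)=\lambda(\tau)\quad\text{almost surely.}\qedhere
\]
\end{proof}

The next corollary contains parts (ii) and (iii) of Proposition \ref{prop:intro}.

\begin{Coro}\label{cor:m}
Let $m\ge2$, and let $\Pi$ be an exchangeable partition of $\N$ with exactly $m$ blocks almost surely. Then $d(\Pi)\ge1-\pi_m$. Equality holds if $m=2$, and also if all $m$ frequencies equal $1/m$.
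\end{Coro}

\begin{proof}
The maximum over $\lambda$ of $e^{-\lambda}\lambda^{m-1}/(m-1)!$ is $\pi_m$. By Theorem \ref{thm:K}, every $\Pi^{b,\rho}$ has $\P(K=m)\le\pi_m$, and the lower bound follows from Theorem \ref{thm:rep}.

For the equality cases, let $W$ be a random variable in $(0,1)$ and take $b=0$. Let $\rho$ be the sum of $m-1$ times the law of $W\,{\rm Unif}[0,1]+(1-W)\delta_\infty$ and the image of Lebesgue measure on $(1,\infty)$ under $t\mapsto\delta_t$. With probability $\pi_m$ there are exactly $m-1$ points of the first kind. Condition on this event.

If $m=2$, the two positive weights are distributed as $(W,1-W)$, and we give $W$ the law of the larger frequency of $\Pi$. For equal frequencies, take $W=1-m^{-1/(m-1)}$. The first degenerate point then has weight $(1-W)^{m-1}=1/m$, and the $m-1$ points of the first kind share the rest equally. In both cases the conditional law of $\Pi^{b,\rho}$ is that of $\Pi$, so $\dtv(\Pi,\Pi^{b,\rho})\le1-\pi_m$.
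\end{proof}

\begin{Rem}
In the Poisson--Dirichlet family, Corollary \ref{cor:m} excludes every member with $\alpha<0$ other than the one-block partition. The members with $0\le\alpha<1$ and $\theta\ge0$ are attainable by Example \ref{ex:known}. Our results do not decide the range $0<\alpha<1$, $-\alpha<\theta<0$.
\end{Rem}

\section{Gibbs partitions of negative index}\label{sec:gibbs}

One may try to escape Corollary \ref{cor:m} by randomizing $m$. Let $\alpha<0$, and let $K$ be an almost surely finite positive integer. The partition that is $\PD(\alpha,-K\alpha)$ given $K$ is the {\em Gibbs partition of index $\alpha$ with $K$ blocks} \cite{GP2}. In statistics it underlies mixtures of finite mixtures \cite{MH}. We include $\alpha=-\infty$, for which all the frequencies equal $1/K$. For these partitions, the condition of Theorem \ref{thm:K} turns out to be far from sufficient.

\begin{Def}
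An $\N$-valued random variable $M$ is a {\em ladder variable} if, for some at most countable family of disjoint bounded intervals $(s_j,t_j)\subset(0,\infty)$ with lengths $\lambda_j$,
\begin{equation}\label{eq:ladder}
\P(M=k)=\sum_je^{-t_j}\frac{\lambda_j^k}{k!},\qquad k\ge2 .
\end{equation}
\end{Def}

For example, the intervals $((j-1)\lambda,j\lambda)$, $j\in\N$, give a Poisson variable conditioned to be positive. More generally, consider a Poisson process on $[0,\infty)$ whose intensity $\sigma$ is locally finite and has infinite mass. The multiplicity of its smallest point is a ladder variable, with one interval $\big(\sigma([0,x)),\sigma([0,x])\big)$ for each atom $x$ of $\sigma$.

\begin{Thm}\label{thm:gibbs}
Let $\Pi$ be the Gibbs partition of index $\alpha\in[-\infty,0)$ with $K<\infty$ blocks.
\begin{enumerate}[(i)]
\item If $K$ is a ladder variable, then $\Pi$ is attainable.
\item If $\Pi$ is attainable, then $K$ can be coupled with a ladder variable $M$ so that $M\le K\le M+1$. If in addition $\alpha=-\infty$, then $K$ itself is a ladder variable.
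\end{enumerate}
\end{Thm}

\begin{proof}
Write $a:=|\alpha|$.

(i) We place a finite version of the sub-Fr\'echet model in each interval. Take $b=0$ and a unit-rate Poisson process $\{r_\ell\}$ on $(0,\infty)$ with independent Gamma$(a)$ marks $J_\ell$, where $J_\ell:=1$ if $a=\infty$. If $r_\ell\in(s_j,t_j)$, let $G_\ell$ be the law on $[s_j,t_j]$ with $1-G_\ell(t)=((t_j-t)/\lambda_j)^{J_\ell}$. If $r_\ell$ is in none of the intervals, let $G_\ell=\delta_{r_\ell}$. Then $h$ is continuous and $h(t)=t$ outside the intervals, so the pair is admissible.

If the smallest $r_\ell$ is in none of the intervals, there is one block. If it is in $(s_j,t_j)$, then the points of that interval share all the weight, in proportion to their marks. Given their number, these weights have the required law. The number of blocks satisfies \eqref{eq:ladder}.

(ii) Let $\Pi=\Pi^{b,\rho}$. Since $\rho(v\le t)\le h(t)$, the event $\{\tau>t\}$ has positive probability for each $t<\infty$. As $K<\infty$, relations \eqref{eq:dust} and \eqref{eq:pos} force $b(t)=0$ and $\rho(u<t<v)<\infty$. Thus $b=0$, the measure $\rho$ is infinite, and $\rho(u<t)<\infty$ for all $t<\infty$. Let $M$ be the multiplicity of the smallest left endpoint among the points of $\eta$. By the observation before the theorem, $M$ is a ladder variable.

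Say that $G'$ {\em starts inside} $G$ if $u(G)<u(G')<v(G)$. We claim that
\begin{equation}\label{eq:claim}
\rho\otimes\rho\big((G,G'):G'\text{ starts inside }G\text{ and }G'\text{ is non-degenerate}\big)=0,
\end{equation}
and that for $a=\infty$ this holds without the restriction to non-degenerate $G'$.

The claim implies (ii). Indeed, the $M$ points with the smallest left endpoint have positive weights, by \eqref{eq:pos} and \eqref{eq:noties}. Any further point of positive weight starts inside each of them. By \eqref{eq:claim} and \eqref{eq:mecke}, such a point is almost surely degenerate, and for $a=\infty$ there is none. By \eqref{eq:pos}, at most one degenerate point has positive weight.

Suppose first that $a<\infty$ and that \eqref{eq:claim} fails. Then there are rationals $t<t'$ and $\gamma\in(0,1)$ such that
\[
A:=\{G:G(t)\ge\gamma,\ v(G)>t'\}\quad\text{and}\quad B:=\{G:t<u(G)<t'<v(G)\}
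\]
both have positive measure. They are disjoint subsets of $\{u<t'\}$. Let $\eta'$ be the restriction of $\eta$ to $\{u\ge t'\}$, and let $K'$ count the points of $\eta'$ that satisfy the right-hand side of \eqref{eq:pos} within $\eta'$. The event $\{\eta=\eta'\}$ has positive probability and is independent of $\eta'$, and on it $K'=K$. Hence $K'<\infty$ almost surely, and we fix $n_0$ with $\P(K'\le n_0)\ge1/2$.

Let $\Omega_k$ be the event that $\eta$ has exactly $k$ points in $A$, exactly $k$ points in $B$, no other point in $\{u<t'\}$, and $K'\le n_0$. Then
\begin{equation}\label{eq:lower}
\P(\Omega_k)\ge\frac12e^{-\rho(u<t')}\frac{(\rho(A)\rho(B))^k}{(k!)^2}=e^{-O(k\log k)} .
\end{equation}
On $\Omega_k$, all these $2k$ points have positive weight, and $2k\le K\le2k+n_0$. A point of $B$ wins only if the $k$ times from $A$ all exceed $t$. So at least $k$ blocks have frequency at most $\epsilon_k:=(1-\gamma)^k$.

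Such an outcome is far too rare for a Dirichlet$(a,\dots,a)$ vector of length $m\in[2k,3k]$. Its first $k$ coordinates have density
\[
\frac{\Gamma(ma)}{\Gamma(a)^k\,\Gamma((m-k)a)}\prod_{i=1}^kx_i^{a-1}\Big(1-\sum_{i=1}^kx_i\Big)^{(m-k)a-1},
\]
and the last factor is at most one when $ka\ge1$. By a union bound, the probability that at least $k$ coordinates are at most $\epsilon_k$ does not exceed
\[
2^{3k}\frac{\Gamma(ma)}{\Gamma(a+1)^k\,\Gamma((m-k)a)}\,\epsilon_k^{ak}\le e^{O(k\log k)}(1-\gamma)^{ak^2},
\]
uniformly in such $m$. For large $k$ this contradicts \eqref{eq:lower}, whatever the law of $K$.

If $a=\infty$ and the claim fails, we find in the same way sets $A$ as above and $B:=\{t<u<t'\}$, both of positive measure. Modify $\Omega_k$ by asking for exactly one point in $B$. This event has positive probability. On it, $K\le k+1+n_0$ and the point of $B$ has a weight in $(0,(1-\gamma)^k]$. For large $k$ this weight cannot equal $1/K$, a contradiction.
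\end{proof}

\begin{Coro}\label{cor:gibbs}
Let $\Pi$ be the Gibbs partition of index $\alpha\in[-\infty,0)$ with $K<\infty$ blocks. If $\P(K=k)^{1/k}$ converges to a positive limit as $k\to\infty$, then $\Pi$ is not attainable, and $d(\Pi)>0$.
\end{Coro}

\begin{proof}
Put $q_k:=\P(K=k)$ and $r:=\lim q_k^{1/k}>0$. Suppose that $M\le K\le M+1$ with $M$ as in \eqref{eq:ladder}. Since the intervals are disjoint,
\[
\sum_j\lambda_je^{-t_j/k}\le\int_0^\infty e^{-t/k}\,dt=k .
\]
Let $m_k$ be the largest term of this sum, attained at $j=j(k)$. Then $m_k$ is non-decreasing, $m_k\le k$, and $m_k^k\le k!\,\P(M=k)\le km_k^{k-1}$ for $k\ge2$. For $k\ge3$, the coupling gives
\[
m_k^k\le k!\,(q_k+q_{k+1})\quad\text{and}\quad k!\,q_k\le2k^2m_k^{k-2}.
\]
By Stirling's formula, $m_k/k\to r/e$.

Since $\lambda_j\le t_j$, it follows that the pairs $(\lambda_{j(k)}/k,\,t_{j(k)}/k)$ are bounded. Any limit point $(x,y)$ satisfies $xe^{-y}=r/e$. For $c>0$, the inequality $\lambda_{j(k)}e^{-t_{j(k)}/\lceil ck\rceil}\le m_{\lceil ck\rceil}$ yields $xe^{-y/c}\le cr/e$. So $c\mapsto c^{-1}e^{-y/c}$ is maximal at $c=1$, which forces $y=1$ and $x=r$.

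The interval with index $j(k)$ therefore has endpoints $(1-r)k+o(k)$ and $k+o(k)$. For large $k$, the intervals with indices $j(k)$ and $j(k+1)$ overlap, so they coincide. This contradicts $t_{j(k)}\to\infty$. The result now follows from Theorems \ref{thm:gibbs} and \ref{thm:rep}.
\end{proof}

\begin{Example}
For every $\alpha\in[-\infty,0)$, the Gibbs partition is attainable when $K$ is Poisson conditioned to be positive. It is not attainable when $K$ has a non-degenerate geometric law on $\N$, although $K-1$ is then mixed Poisson. Nor is Gnedin's partition \cite{G} attainable, for which $\alpha=-1$ and
\[
\P(K=k)=\frac{\gamma\,\Gamma(k-\gamma)}{\Gamma(1-\gamma)\,k!},\qquad k\in\N,\quad 0<\gamma<1 .
\]
\end{Example}

\begin{Rem}
Theorem \ref{thm:gibbs} is an exact characterization only for $\alpha=-\infty$. For finite $\alpha$, we do not know whether the additional block allowed in (ii) can occur.
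\end{Rem}

\end{document}
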